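# The Label Complexity of Agnostic Active Regression for Every Monotone Link and Every Model Class

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many labels are needed for agnostic active least squares regression when nothing is assumed about the data distribution. For single index models $f(\langle w,x\rangle)$, existing bounds describe only the worst Lipschitz link $f$. For general non-linear models, no tight bound is known.

We provide three main results. First, for *every* class of real-valued functions, the label complexity is characterized by a *memorization dimension*: the largest number of points on which the class can fit independent random labels. The characterization is tight up to two logarithmic factors and constant changes in the accuracy parameters. Second, for bounded classes the same dimension controls proper $(1+\gamma)$-approximation. Third, we evaluate the dimension for every continuous monotone link. With the usual additive error $\varepsilon\|Xw\|^2$, the optimal number of labels is, up to logarithms, $d/\varepsilon$ for ReLU and tanh, $d/\sqrt\varepsilon$ for arctan, $d$ for arcsinh, and $d^{\max(1,q)}$ for the signed $q$-th power. We also show that $\tilde O(dD/\varepsilon)$ labels suffice for ReLU networks of depth $D$ and arbitrary width. Our results concern labels, not running time.

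## 1 Introduction

In active regression, a learner sees a pool of unlabeled points, pays for a few labels, and must predict the rest. When each label comes from a simulation or an experiment, labels are the main cost, and the model being fitted is rarely exact. One therefore wants *agnostic* guarantees, which hold however the labels were generated.

A pool consists of points $x_1,\dots,x_n$ with weights $p_i\ge 0$ that sum to one. The learner may adaptively query entries of an arbitrary $y\in[-B,B]^n$. It competes with a class $\mathcal H$ of real-valued functions. Each $h\in\mathcal H$ carries a penalty function $r_h\ge0$, possibly zero, which specifies the additive error allowed against $h$. Let

$$\mathcal L(h,y)=\sum_i p_i\big[(h(x_i)-y_i)^2+r_h(x_i)\big],\qquad \mathsf{OPT}(y)=\inf_{h\in\mathcal H}\mathcal L(h,y).$$

The **label complexity** $Q(C,\delta)$ is the least $q$ such that, for every pool, some randomized algorithm makes at most $q$ queries and returns $g\in\mathbb R^n$ with

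$$\mathbb E\sum_i p_i(g_i-y_i)^2\le C\cdot\mathsf{OPT}(y)+\delta\qquad\text{for all }y\in[-B,B]^n. \tag{1}$$

For linear functions on $\mathbb R^d$, $O(d/\gamma)$ labels give the factor $C=1+\gamma$ (Chen and Price, 2019). Our goal is to determine $Q$ for non-linear classes.

### 1.1 Single Index Models

The best understood non-linear class consists of the functions $f(\langle w,x\rangle)$ for a link $f:\mathbb R\to\mathbb R$. Our starting point is the following result.

**Theorem 1** (Gajjar, Tai, Xu, Hegde, Li and Musco, 2024). *Let $f$ be $1$-Lipschitz with $f(0)=0$, let $X\in\mathbb R^{n\times d}$, and let $w^\star$ minimize $\|f(Xw)-y\|^2$. From $\tilde O(d/\varepsilon^2)$ labels sampled by leverage scores one can find $\hat w$ such that, with high probability and for an absolute constant $C$,*
$$\|f(X\hat w)-y\|^2\le C\|f(Xw^\star)-y\|^2+\varepsilon\|Xw^\star\|^2 .$$

This guarantee corresponds to the penalty $r_w(x)=\varepsilon\langle w,x\rangle^2$. The same paper treats unknown Lipschitz links. Li and Tai (2025) and In, Li, Tai and Wu (2026) obtain $(1+\varepsilon)$-approximations, extend to $\ell_p$ losses, and prove lower bounds for particular hard links.

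These results leave two basic questions. What does a *given* link cost, and is the additive term needed for it at all? More broadly, single index models were proposed as a first step towards neural networks, but each class has required its own analysis. What property of a class determines its label complexity?

### 1.2 Comparison to Non-active Learning

The capacity of a class is usually measured by its ability to fit random signs. That is not the right measure here. A ReLU neuron can fit random signs on only $\tilde O(d)$ points, yet it needs about $d/\varepsilon$ labels, because it can also fit rare spikes that the learner has to find.

We therefore allow arbitrary label distributions and measure the error at each point relative to its variance. A *$\delta$-labeling of size $m$* consists of points $x_1,\dots,x_m$, possibly repeated, and independent, finitely valued random variables $Y_i\in[-B,B]$ with variances $\sigma_i^2\ge\delta$.

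**Definition 2** (Memorization dimension). For $C>1$, $\mathrm{Mem}(C,\delta)$ is the supremum of the sizes $m$ of $\delta$-labelings with
$$\mathbb E\inf_{h\in\mathcal H}\sum_{i=1}^m\frac{(h(x_i)-Y_i)^2+r_h(x_i)}{\sigma_i^2}\le\frac mC. \tag{2}$$
We call such a labeling a *witness*, and we call the sum the *normalized cost* of $h$.

Any function chosen before the labels are drawn has expected normalized cost at least $m$. Condition (2) says that hindsight gains a factor $C$. For linear functions without penalty, the left side is at least $m-d$, so $\mathrm{Mem}(C,\delta)\le Cd/(C-1)$.

### 1.3 Our Results

Throughout, $C>1$, $0<\gamma\le1$, $0<\delta\le B^2$ and $L=\log\frac{4CB^2}{\gamma\delta}$. Our first result says that memorizing independent labels is the only obstacle to active regression.

**Theorem 3.** *For every class $\mathcal H$ and all penalties,*
$$Q(C,\delta)\ge\frac\gamma4\,\mathrm{Mem}\Big((1+\gamma)C,\frac{4\delta}\gamma\Big),\qquad Q\big((1+\gamma)C,2\delta\big)\lesssim\frac{C^2L^2}{\gamma^4}\big(\mathrm{Mem}(C,\delta)+1\big).$$

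The upper bound contains no covering number, no pseudo-dimension and no dependence on $n$. The output $g$ can be replaced by a member of $\mathcal H$ at a constant loss in accuracy (Section 3). Our second result removes that loss.

**Theorem 4.** *Suppose that all $h\in\mathcal H$ take values in $[-B,B]$. There is $K=(2CL/\gamma)^{O(1)}$ with the following property. Let $\mathrm{Mem}'$ denote $\mathrm{Mem}(C,\delta/K)$ computed with the penalties $r_h/K$. On every pool, $K(\mathrm{Mem}'+1)$ queries suffice to return $\hat h\in\mathcal H$ with*
$$\mathbb E\,\mathcal L(\hat h,y)\le(1+\gamma)\,\mathsf{OPT}(y)+\delta\qquad\text{for all }y\in[-B,B]^n.$$

Here $C$ can be any constant. Together with the lower bound of Theorem 3, this shows that improper constant-factor learning and proper $(1+\gamma)$-learning of a bounded class are equivalent, up to factors $\mathrm{poly}(L/\gamma)$ in the number of labels and in the additive terms.

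Our third result evaluates the dimension for single index models. For an interval $I=[a,b]$, write $f(I)=f(b)-f(a)$. Define

$$\kappa(s,B)=\sup\ \frac{|J|^2}{|I|^2}\cdot\frac{f(I)^2}{f(J)^2+\varepsilon\max_{t\in J}t^2+\delta}. \tag{3}$$

The supremum is over compact intervals $J\subseteq I$ with $0<|I|\le s|J|$ and $|f|\le B$ on $I$, and $\sup\emptyset=0$. Apart from the terms in $\varepsilon$ and $\delta$, this is the squared factor by which the average slope of $f$ can drop on a subinterval.

**Theorem 5.** *Let $f$ be continuous and non-decreasing with $f(0)=0$. Consider the class $f(\langle w,x\rangle)$ on $\mathbb R^d$ with penalty $\varepsilon\langle w,x\rangle^2$, where $\varepsilon\ge0$. Then*
$$Q(C,\delta)\lesssim_C d\,\big(1+\kappa(4\sqrt d,2B)\big)\log^9\frac{4dB^2}\delta .$$
*If some $t$ satisfies $16C(\varepsilon t^2+\delta)\le f(t)^2\le B^2$, then, with $d'=d/(40\log(4B^2/\delta))$,*
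$$Q(C,\delta)\gtrsim_C d+d'\,\kappa(\sqrt{d'},B).$$

The condition on $t$ excludes only degenerate cases, in which predicting zero already has error $O(C)(\mathsf{OPT}+\delta)$. The theorem gives the following table, whose parameter ranges are stated in Appendix C.

| Link $f(t)$ | Label complexity, up to logarithms |
|---|---|
| ReLU, $\tanh t$ | $d/\varepsilon$ |
| $\max(t,\alpha t)$, $0\le\alpha\le1$ | $d/(\alpha^2+\varepsilon)$ |
| $\arctan t$ | $d/\sqrt\varepsilon$ |
| $\int_0^t(1+u^2)^{-b/2}du$, $b>1$ | $d/\varepsilon^{1-1/b}$ |
| $\operatorname{arcsinh}t$ | $d$ |
| $\operatorname{sign}(t)\lvert t\rvert^q$, $q>0$ | $d^{\max(1,q)}$ |

Gajjar et al. (2024) asked whether the dependence on $1/\varepsilon$ can be linear. In our model it is at most linear for every monotone Lipschitz link, and every exponent in $[0,1]$ occurs. For leaky ReLUs with $\alpha>0$ and for powers, the upper bounds also hold at $\varepsilon=0$. These links therefore allow relative error, up to a term $\delta$ that costs only logarithms.

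Adaptivity is essential. For arcsinh in dimension two, $\mathrm{polylog}(1/\varepsilon)$ labels suffice, while every non-adaptive method, including leverage score sampling, needs $\Omega(\varepsilon^{-1/3})$ (Appendix C).

Theorem 3 also turns standard capacity bounds into label bounds.

**Corollary 6.** *Consider ReLU networks $h(x)=W_D\phi(W_{D-1}\cdots\phi(W_1x))$ on $\mathbb R^d$ of arbitrary widths, with penalty $r_h(x)=\varepsilon\|W_1x\|^2\prod_{l\ge2}\|W_l\|_F^2$ and $0<\varepsilon\le1$. Then $Q(C,\delta)\lesssim_C (dD/\varepsilon)\log^3(4B^2/\delta)$.*

For a single neuron this is the penalty of Theorem 1. So for $D\ge2$, the first row of the table shows that the dependence on $d$ and $\varepsilon$ is optimal up to logarithms.

**Technical contributions in Theorem 3.** By the minimax theorem, we may assume that $y$ has a known prior. We sample in proportion to posterior variance. The posterior law of a single label cannot keep changing, so in some round the sampled labels are nearly independent. We make "nearly" relative to the remaining variance, even when that variance comes from very rare events. If the variance is still much larger than $\mathsf{OPT}$, that round yields a witness.

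**Technical contributions in Theorems 4 and 5.** For Theorem 4, we show that a class which correlates weakly with independent labels can fit other independent labels almost perfectly, on a comparable number of points. For Theorem 5, we show that the points where a model makes a large move lie in one of a few small sets. This step needs no Lipschitz assumption.

### 1.4 Additional Discussion of Related Work

Agnostic active learning of single index models was introduced by Gajjar, Hegde and Musco (2023). Our lower bound for links builds on their hidden-spike example and, like that of In et al. (2026), uses nearly orthogonal vectors. Musco, Musco, Woodruff and Yasuda (2022) treat linear models under other losses, and Gajjar et al. (2026) treat constrained linear models. Adcock, Cardenas and Dexter (2023) give sufficient conditions for non-linear classes through Christoffel functions. Diakonikolas, Kane and Ma (2026) study ReLU regression with queries under Gaussian inputs.

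The closest general theory is that of Hanneke and Yang (2015), who bound the minimax label complexity of classification through the star number and the VC dimension. Real-valued star numbers appear in Foster et al. (2021). For selective sampling, Sekhari et al. (2023) prove lower bounds through a star number and upper bounds through the eluder dimension. Expanding the square in (2) gives a variant of the offset complexity of Liang, Rakhlin and Sridharan (2015). We know of no published quantity that gives matching bounds for active regression over all classes.

Several ingredients are borrowed:

- Conditioning on random coordinates to create near-independence is the pinning method (Montanari, 2008; Raghavendra and Tan, 2012).
- Lemma 7 uses the sequential coupling of Marton (1986). Lemma 8 is a weighted form of the entropy bound on martingale variation (see Neyman, 2013).
- Lemma 9 is an analogue, for arbitrary independent labels, of Elton's theorem for signs (Elton, 1983; Mendelson and Vershynin, 2003).
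- Lemma 11 combines volumetric spanners (Hazan and Karnin, 2016; Bhaskara, Mahabadi and Vakilian, 2023), spanner peeling (Koutis, 2014), and covering by mistake bounds (Zhang, 2002).

**Remark on efficiency.** Our learners come from a minimax argument and are not computationally efficient. Unlike leverage score sampling, they are adaptive and need the parameters $B$ and $\delta$. The powers of $1/\gamma$ are not optimized, so Theorem 4 does not replace the sharp accuracy dependence that Li and Tai obtain for the worst Lipschitz link.

## 2 Notation

Logarithms are natural and $\|\cdot\|$ is the Euclidean norm. We write $a\lesssim b$ if $a$ is at most an absolute constant times $b$, and $a\lesssim_C b$ if the constant may depend on $C$. The letter $c$ denotes a sufficiently small positive constant. In our results, $\tilde O$ hides powers of $\log(4dB^2/\delta)$.

For a labeling with means $\mu_i$, define
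$$\xi_i=\frac{Y_i-\mu_i}{\sigma_i},\qquad (v_h)_i=\frac{h(x_i)-\mu_i}{\sigma_i},\qquad S(h)=\|v_h\|^2+\sum_i\frac{r_h(x_i)}{\sigma_i^2}.$$
The normalized cost of $h$ equals $\|\xi\|^2-2\langle\xi,v_h\rangle+S(h)$.

## 3 Preliminaries

**Weights.** A pool with rational weights can be simulated by an unweighted pool with repeated points. By rational approximation, our lower bounds also apply to algorithms for unweighted pools of arbitrary size.

**Proper outputs.** Given $g$ as in (1), choose $\hat h$ with $\mathcal L(\hat h,g)\le\mathsf{OPT}(g)+\delta$. Let $e^2=\sum_ip_i(g_i-y_i)^2$. The triangle inequality gives $\sqrt{\mathcal L(\hat h,y)}\le\sqrt{\mathsf{OPT}(y)}+2e+\sqrt\delta$. Hence $\mathbb E\mathcal L(\hat h,y)\le15C\cdot\mathsf{OPT}(y)+15\delta$.

### 3.1 Variance sampling

Let $\Gamma$ be the set of multiples of $\tau=\gamma\delta/(50CB)$ in $[-B,B]$. Suppose that $y\in\Gamma^n$ is random with a known prior. Given the history of queries and answers, let $\mu_i$ and $\sigma_i^2$ be the conditional mean and variance of $y_i$. Call $i$ *active* if $\sigma_i^2\ge\delta$, and put
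$$V=\sum_ip_i\sigma_i^2,\qquad V'=\sum_{i\text{ active}}p_i\sigma_i^2.$$
Then $V\le V'+\delta$. Predicting $\mu$ has expected error $\mathbb EV$, and further queries cannot increase $\mathbb EV$.

**Sampling process.** A *round of size $m$* draws $m$ active indices independently with probabilities $p_i\sigma_i^2/V'$ and queries them. If $V'=0$, it does nothing.

## 4 Main Results

Theorem 3 rests on two lemmas. The first couples sampled coordinates to independent ones. Its error is measured by how much the sample changes the marginal laws.

**Lemma 7** (Coupling). *Let $z$ be a finitely valued random vector with marginal laws $\nu_i$, and let $a_i\in\mathbb R$. Let $i_1,\dots,i_m$ be i.i.d. indices independent of $z$. Let $\nu_i'$ be the law of $z_i$ given $(i_k,z_{i_k})_{k\le m}$, and put*
$$d_i=2\sum_u(u-a_i)^2\,\mathbb E|\nu'_i(u)-\nu_i(u)|.$$
*Using additional randomness, one can define $Y_1,\dots,Y_m$ that, given the indices, are independent with laws $\nu_{i_k}$, and that satisfy $\mathbb E[(Y_k-z_{i_k})^2\mid i_k=i]\le d_i$.*

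The second shows that this error is small in an average round.

**Lemma 8** (Stability). *Let $z$ take values in a finite set $\Gamma\subset[-R,R]$. Let $\nu^t$ be its law given $\mathcal F_t$, where $\mathcal F_0\subseteq\dots\subseteq\mathcal F_T$, and let $a=\mathbb E[z\mid\mathcal F_0]$. For $0<\theta\le R^2$ and $\lambda=\log(4R^2|\Gamma|/\theta)$,*
$$\frac1T\sum_{t<T}2\,\mathbb E\sum_u(u-a)^2|\nu^{t+1}(u)-\nu^t(u)|\le\sqrt{\frac{8\lambda}T}\,\big(\mathbb E\operatorname{Var}(z\mid\mathcal F_0)+\theta\big).$$

**Proof of Theorem 3.** *Lower bound.* Take a witness of size $m$ for $\mathrm{Mem}((1+\gamma)C,4\delta/\gamma)$. Give its points the weights $p_i=1/(Z\sigma_i^2)$, where $Z=\sum_i\sigma_i^{-2}\le\gamma m/(4\delta)$. Run a $q$-query learner on the labels $Y$.

Given the learner's coins and answers, each unqueried label keeps its original law, so it contributes at least $1/Z$ to the expected error. By (1) and (2),
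$$\frac{m-q}Z\le\frac m{(1+\gamma)Z}+\delta.$$
Hence $q\ge m\big(\frac\gamma{1+\gamma}-\frac\gamma4\big)\ge\gamma m/4$.

*Upper bound for a known prior.* Assume the dimension is finite, and fix a prior on $\Gamma^n$. Put
$$m=\mathrm{Mem}(C,\delta)+1,\quad\alpha=\gamma/10,\quad\lambda=\log(4B^2|\Gamma|/\delta)\lesssim L,\quad T=\lceil8\lambda C^2/\alpha^4\rceil.$$
A *phase* consists of $T$ rounds of size $m$.

Condition on the history before a round with $V'>0$. Apply Lemma 7 to $y$, taking $a_i$ to be the conditional mean at the start of the phase. Let $\Delta=\sum_ip_id_i$, and let $O$ be the conditional expectation of $\mathsf{OPT}(y)$. The sampling probabilities give
$$\mathbb E\sum_k\frac{(Y_k-y_{i_k})^2}{\sigma_{i_k}^2}\le\frac{m\Delta}{V'},\qquad \mathbb E\inf_h\sum_k\frac{(h(x_{i_k})-y_{i_k})^2+r_h(x_{i_k})}{\sigma_{i_k}^2}\le\frac{mO}{V'}. \tag{4}$$

For each choice of indices, the $Y_k$ form a $\delta$-labeling that is too large to be a witness. Its expected optimal normalized cost therefore exceeds $m/C$. By (4) and Minkowski's inequality,
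$$\sqrt{V'/C}\le\sqrt O+\sqrt\Delta. \tag{5}$$
This also holds when $V'=0$.

Let $V_{\rm in}$ and $V_{\rm out}$ be the values of $\mathbb EV$ before and after the phase, and let $\bar O=\mathbb E\,\mathsf{OPT}(y)$. Sum Lemma 8 over the coordinates with weights $p_i$ and $\theta=\delta$. This shows that some round has $\mathbb E\Delta\le\alpha^2(V_{\rm in}+\delta)/C$. Taking $L_2$ norms over the history in (5) for that round,
$$V_{\rm out}\le\delta+\Big(\sqrt{C\bar O}+\alpha\sqrt{V_{\rm in}+\delta}\Big)^2\le(1+\alpha)C\bar O+2\alpha V_{\rm in}+(1+2\alpha)\delta .$$
Initially $\mathbb EV\le B^2$. After $\lceil\log(4B^2/\delta)\rceil$ phases,
$$\mathbb EV\le(1+3\gamma/8)\,C\bar O+7\delta/4. \tag{6}$$
The number of queries is $O(mC^2L^2/\gamma^4)$, whatever the prior.

*Removing the prior.* Consider the deterministic learners with this budget and with outputs in $[-B,B]^n$. Their error vectors, indexed by $y\in\Gamma^n$, form a compact set. By the minimax theorem and (6), some mixture of these learners has expected error at most $(1+3\gamma/8)C\,\mathsf{OPT}(y)+7\delta/4$ for every $y\in\Gamma^n$.

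For general $y$, round each answer toward zero to $\Gamma$, and call the rounded vector $y'$. This changes the error by at most $4B\tau$. Also $\mathsf{OPT}(y')\le(1+\gamma/4)\mathsf{OPT}(y)+5\tau^2/\gamma$. With our choice of $\tau$, the expected error is at most $(1+\gamma)C\,\mathsf{OPT}(y)+2\delta$. ∎

For Theorem 4 we must rule out even a weak correlation between the class and independent labels.

**Lemma 9** (Amplification). *Suppose that all $h\in\mathcal H$ take values in $[-B,B]$. Let $0<\beta<1$ and $\ell=\log\frac{4CB^2}{\beta\delta}$. There is $K=(2C\ell/\beta)^{O(1)}$ such that the following holds, with $\mathrm{Mem}'$ defined from $K$ as in Theorem 4. For every $\delta$-labeling of size $m\ge K(\mathrm{Mem}'+1)$ and every finitely valued random $h\in\mathcal H$, which may depend on the labels,*
$$\mathbb E\langle\xi,v_h\rangle\le\beta\sqrt{m\,(m+\mathbb ES(h))}.$$

**Proof of Theorem 4.** It suffices to obtain additive error $O(\delta)$. Put $\beta=c\gamma/C$, and use $\delta_1=\beta^2\delta$ in place of $\delta$ in Section 3.1. For each $y\in\Gamma^n$, fix $h_y$ with $\mathcal L(h_y,y)\le\mathsf{OPT}(y)+\delta$. Fix a prior and let $A=\mathbb E\mathcal L(h_y,y)+\delta$.

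First run the learner leading to (6), so that $\mathbb EV\lesssim CA$. Then consider a phase of $\lceil8\lambda/\beta^4\rceil$ rounds, of the size $m$ required by Lemma 9 for $\delta_1$. By Lemma 8, some round has $\mathbb E\Delta\lesssim\beta^2CA$. The number of this round depends only on the pool and the prior. Stop just before it, and draw $\hat h$ from the conditional law of $h_y$. Expanding the squares,
$$\mathbb E\mathcal L(\hat h,y)-\mathbb E\mathcal L(h_y,y)=2\,\mathbb E\sum_ip_i\operatorname{Cov}(h_y(x_i),y_i), \tag{7}$$
where the covariances are conditional on the history.

Fix the history, and let $U$ be the conditional expectation of $\mathcal L(h_y,\mu)$. By Cauchy–Schwarz, the inactive indices contribute at most $\sqrt{\delta_1U}$ to the sum in (7).

Let $G$ be the contribution of the active indices. Consider the labeling $Y$ that Lemma 7 gives for the next round. Averaging also over its indices, $\mathbb ES(h_y)\le mU/V'$. If each $Y_k$ were replaced by $y_{i_k}$, then $\mathbb E\langle\xi,v_{h_y}\rangle$ would equal $mG/V'$. By (4), this replacement changes it by at most $m\sqrt{\Delta U}/V'$. Lemma 9 and Jensen's inequality now give
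$$G\le\beta\sqrt{V'(V'+U)}+\sqrt{\Delta U}.$$

We have $\mathbb EU\le2A+2\mathbb EV\lesssim CA$ and $\delta_1\le\beta^2A$. So (7) is $O(\beta CA)$, which is at most $\gamma A$ for small $c$.

The outputs lie in the finite set $\{h_y\}$, so the minimax theorem removes the prior as before. Rounding the labels changes every loss by at most $4B\tau\le\delta$. Finally, decreasing $\delta$ or the penalties can only increase the dimension. Enlarging $K$ therefore covers all queries made. ∎

To apply Theorem 3, we use the following consequence of Definition 2.

**Lemma 10** (Localization). *For every witness of size $m$ for $\mathrm{Mem}(C,\delta)$, there are $S\ge4m$ and $h_0$ with $S(h_0)\le S$ such that*
$$\mathbb E\sup_{h:\,S(h)\le S}\langle\xi,v_h-v_{h_0}\rangle^2\gtrsim_C\frac{mS}{\log(4B^2/\delta)}.$$

Theorem 3 with $\gamma=\min(1,\sqrt C-1)$ gives
$$Q(C,\delta)\lesssim_C\big(\mathrm{Mem}(\sqrt C,\delta/2)+1\big)\log^2(4B^2/\delta). \tag{8}$$
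So it suffices to bound the supremum in Lemma 10 from above. Appendix B does this for Theorem 5. For networks, a known bound is enough.

**Proof of Corollary 6.** Given a witness, let $A=\sum_ix_ix_i^\top/\sigma_i^2$ and $z_i=(A^{+})^{1/2}x_i/\sigma_i$. Then $\sum_i\|z_i\|^2\le d$. Replacing $W_1$ by $W_1A^{1/2}$ gives a network $\tilde h$ with $\tilde h(z_i)=h(x_i)/\sigma_i$. If $S(h)\le S$, the product of the Frobenius norms of its layers is at most $P=\sqrt{S/\varepsilon}$.

For such networks, arbitrary points $u_i$ and independent signs $s_i$, Theorem 1 of Golowich, Rakhlin and Shamir (2018) gives
$$\mathbb E\sup_{\tilde h}\sum_is_i\tilde h(u_i)\lesssim P\Big(D\sum_i\|u_i\|^2\Big)^{1/2}.$$
The class is symmetric, so Kahane's inequality gives the same bound for the $L_2$ norm of the supremum. Symmetrize and take $u_i=|\xi_i|z_i$. The left side of Lemma 10 is then $O(DdS/\varepsilon)$. Hence $m\lesssim_C(dD/\varepsilon)\log(4B^2/\delta)$, and (8) completes the proof. ∎

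## 5 Proofs of the Key Lemmas

**Proof of Lemma 7.** Let $\nu_i^k$ be the law of $z_i$ given the first $k$ pairs $(i_j,z_{i_j})$. Fix the indices. For $k=1,\dots,m$, draw $Y_k$ given $z_{i_k}$ from a maximal coupling of $\nu_{i_k}^{k-1}$ and $\nu_{i_k}$, using fresh randomness.

Given $(z_{i_j},Y_j)_{j<k}$, the variable $z_{i_k}$ has law $\nu^{k-1}_{i_k}$, so $Y_k$ has law $\nu_{i_k}$. This proves independence.

In a maximal coupling of $\nu$ and $\nu'$, the two variables restricted to the event of disagreement have laws $(\nu-\nu')_+$ and $(\nu'-\nu)_+$. Since $(u-u')^2\le2(u-a_i)^2+2(u'-a_i)^2$,
$$\mathbb E[(Y_k-z_{i_k})^2\mid i_k=i]\le2\sum_u(u-a_i)^2\,\mathbb E|\nu_i^{k-1}(u)-\nu_i(u)|.$$
The sequence $\nu_i^k(u)$ is a martingale in $k$, so the right side is at most $d_i$. ∎

**Proof of Lemma 8.** Condition on $\mathcal F_0$ and fix $u$ with $x=\nu^0(u)>0$. The martingale $M_t=\nu^t(u)$ defines probability measures $P_t$ with densities $M_t/x$. Their divergences telescope:
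$$\sum_{t<T}\mathrm{KL}(P_{t+1}\|P_t)=\frac{\mathbb E[M_T\log M_T]-x\log x}{x}\le\log\frac1x .$$
By Pinsker's inequality and Cauchy–Schwarz,
$$\sum_{t<T}\mathbb E|M_{t+1}-M_t|\le x\sqrt{2T\log(1/x)}\le(x+e^{-\lambda})\sqrt{2T\lambda}.$$
The last step uses that $x\sqrt{\log(1/x)}$ increases on $(0,1/4]$. Multiply by $2(u-a)^2/T$ and sum over $u$, noting that $4R^2|\Gamma|e^{-\lambda}=\theta$. ∎

**Proof of Lemma 9.** Suppose the inequality fails. We construct a witness of size at least $m/K$. Put $s=(1+\mathbb ES(h)/m)^{1/2}$, $v=v_h/s$ and $\rho_i=r_h(x_i)/(s\sigma_i)^2$. Then
$$\mathbb E\sum_i(v_i^2+\rho_i)\le m,\qquad\mathbb E\langle\xi,v\rangle>\beta m,\qquad|\xi_i|,|v_i|\le R:=2B/\sqrt\delta.$$

**Step 1: Choosing one scale.** Write $\xi_i=\int_0^R(\mathbf 1[\xi_i>t]-\mathbf 1[\xi_i<-t])\,dt$ and center each indicator. Indicators have variance at most $1/4$, so the range $t\le\beta/2$ contributes at most $\beta m/2$ to $\mathbb E\langle\xi,v\rangle$.

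Let $b=\beta/(4\log(2R/\beta))$. For some $t\in[\beta/2,R]$, one of the two families of indicators, denoted $\chi_i$, must satisfy
$$\Big|\mathbb E\sum_i(\chi_i-\pi_i)v_i\Big|\ge\frac{bm}t,\qquad\text{where }\pi_i=\mathbb E\chi_i\le t^{-2}.$$

**Step 2: Rounding.** Set
$$a=\frac{b^2}{400},\qquad\varphi=\frac{a^2}{200C},\qquad t_0=\frac8{b\sqrt{a\varphi}}.$$
In the *sparse case* $t>t_0$, put $\omega=bt/8$. In the *dense case* $t\le t_0$, put $\omega=0$. Obtain $z_i$ by rounding $v_i$ toward zero to a multiple of $\varphi$, and replacing the result by $0$ if its magnitude is below $\omega$.

We have $|v_i-z_i|\le\omega+\varphi\le bt/4$ and $\mathbb E|\chi_i-\pi_i|\le2/t^2$. Hence
$$\Big|\mathbb E\sum_i(\chi_i-\pi_i)z_i\Big|\ge\frac{bm}{2t},\qquad\mathbb E\|z\|^2\le m. \tag{9}$$
Each $z_i$ takes $e^{O(\ell)}$ values. In the sparse case, the average of $\Pr[z_i\ne0]$ over $i$ is at most $\omega^{-2}$. In both cases, the average entropy of the $z_i$ is therefore $O(\ell t_0^2/t^2)$.

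**Step 3: Pinning.** Reveal $z$ in $T$ rounds, each of $m_1$ independent uniform indices. By Lemma 8 with $\theta=1$, we can take $T=O(\ell/\varphi^2)$ so that some round has $\mathbb E\frac1m\sum_id_i\le\varphi$. Let $\mathcal F$ be the history before that round.

Choose $m_1=\lfloor c\,am/(T\ell t_0^2)\rfloor$. By the entropy bound, the mutual information $I$ between $\chi$ and $\mathcal F$ is at most $am/t^2$. Let $\pi_i'=\mathbb E[\chi_i\mid\mathcal F]$. The $\chi_i$ are independent, and KL divergence dominates squared Hellinger distance. Thus
$$\sum_i\mathbb E\big(\sqrt{\pi_i'}-\sqrt{\pi_i}\big)^2\le I. \tag{10}$$

**Step 4: Variance survives.** Let $G=\{i:\operatorname{Var}(z_i\mid\mathcal F)\ge a\}$. Decompose
$$\mathbb E(\chi_i-\pi_i)z_i=\mathbb E\operatorname{Cov}(\chi_i,z_i\mid\mathcal F)+\mathbb E\big[(\pi'_i-\pi_i)\,\mathbb E[z_i\mid\mathcal F]\big].$$
The covariance has magnitude at most $\sqrt{\pi_i'\operatorname{Var}(z_i\mid\mathcal F)}$. By (10), $\mathbb E\sum_{i\in G}\pi_i'\le2\mathbb E|G|/t^2+2I$ and $\sum_i\mathbb E(\pi_i'-\pi_i)^2\le4I$. So (9) and Cauchy–Schwarz give
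$$\frac{bm}{2t}\le\frac{m\sqrt a}t+\sqrt{m\big(2\mathbb E|G|/t^2+2I\big)}+2\sqrt{mI}.$$
Since $b=20\sqrt a$, this implies $\mathbb E|G|\ge23am$.

Call $i\in G$ *good* if also $\mathbb E[z_i^2\mid\mathcal F]\le1/a$. By Markov's inequality, the expected number of good indices is at least $am$.

**Step 5: Thinning.** Apply Lemma 7 to the chosen round. It gives indices $i_k$ and conditionally independent variables $Z_k$, for $k\le m_1$, with $\mathbb E\sum_k(Z_k-z_{i_k})^2\le\varphi m_1$. We keep some of the $k$ for which $i_k$ is good. A kept $k$ supplies the point $x_{i_k}$ with label $\mu_{i_k}+s\sigma_{i_k}Z_k$. This label lies in $[-B,B]$ because we rounded toward zero.

Let $N$ be the number kept. Let $W$ be the normalized cost of $h$ on the new labeling, with penalty $\varphi r_h$.

*Dense case.* Keep every good $k$. Then $\mathbb EN\ge am_1$, each kept $Z_k$ has variance at least $a$, and $|v_{i_k}-Z_k|\le|z_{i_k}-Z_k|+\varphi$. Thus $\mathbb EW\le5\varphi m_1/a$.

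*Sparse case.* Here the entries rounded to zero may carry most of $\|v\|^2$, so we discard most of them. Keep a good $k$ always if $Z_k\ne0$, and independently with probability $\varphi$ if $Z_k=0$. Given $\mathcal F$, the indices and the kept set, the kept $Z_k$ are still independent.

For a good index, $\Pr[Z_k\ne0]\le1/(a\omega^2)\le\varphi$. So $k$ is kept with probability in $[\varphi,2\varphi]$, and $\Pr[Z_k\ne0\mid\text{kept}]\le2/3$. In particular, $\mathbb EN\ge\varphi am_1$. By Cauchy–Schwarz,
$$\operatorname{Var}(Z_k\mid\text{kept})\ge\tfrac13\,\mathbb E[Z_k^2\mid\text{kept}]\ge\frac a{6\varphi}.$$

If $Z_k\ne0$, then $|Z_k|\ge\omega$. Considering the cases $z_{i_k}=0$ and $z_{i_k}\neq 0$ gives $|v_{i_k}-Z_k|\le2|z_{i_k}-Z_k|+\varphi$. These $k$ contribute at most $10\varphi m_1$ to the expected squared error. The kept zeros contribute at most $\varphi m_1$, and so do the penalties $\varphi\rho_{i_k}$. Thus $\mathbb EW\le(6\varphi/a)\cdot12\varphi m_1$.

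In both cases $\mathbb E[N-CW]\ge\varphi am_1/2$. Fix $\mathcal F$, the indices and the kept set so that the same inequality holds conditionally. The result is a witness of size at least $\varphi am_1/2$, with variances at least $a\delta$ and penalties $\varphi r_h$.

Each of $1/a$, $1/\varphi$, $t_0$ and $T$ is $(2C\ell/\beta)^{O(1)}$. For a suitable $K$ of that form we obtain $\mathrm{Mem}'\ge m/K$, a contradiction. ∎

**Proof of Lemma 10.** The normalized cost of $h$ lies between $S(h)/2-\|\xi\|^2$ and $2S(h)+2\|\xi\|^2$. The lower estimate and (2) give a fixed $h_0$ with $S(h_0)\le4m$. Any $h$ with smaller cost than $h_0$ has $S(h)\le6\|\xi\|^2+16m\le40mB^2/\delta$.

Put $\eta=1-1/C$. Since $\mathbb E\langle\xi,v_{h_0}\rangle=0$, (2) implies
$$\eta m\le\mathbb E\sup_{S(h)\le40mB^2/\delta}\big[2\langle\xi,v_h-v_{h_0}\rangle-S(h)\big].$$
Let $S_j=2^{j+2}m$ and $Z_j=\sup_{S(h)\le S_j}|\langle\xi,v_h-v_{h_0}\rangle|$. If $S(h)\le S_0$, the bracket is at most $2Z_0\le\eta m/2+2Z_0^2/(\eta m)$. If $S_{j-1}<S(h)\le S_j$, it is at most $2Z_j-S_j/2\le2Z_j^2/S_j$.

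Therefore $\eta^2m/16\le\sum_j\mathbb EZ_j^2/S_j$. The sum has $O(\log(4B^2/\delta))$ terms, so one of them is as large as claimed. ∎

## 6 Conclusion

The number of labels needed for agnostic active regression is, up to logarithms, the number of independent labels that the model class can memorize. For monotone single index models this number has an explicit formula, which separates links as similar in shape as tanh and arctan.

Several questions remain. It would be useful to attain these bounds with an efficient sampling rule, and to find the right dependence on $\gamma$. We also do not know an explicit formula for non-monotone links, although Theorem 3 applies to them.

## References

- B. Adcock, J. Cardenas, N. Dexter. CS4ML: A general framework for active learning with arbitrary data based on Christoffel functions. NeurIPS, 2023.
- A. Bhaskara, S. Mahabadi, A. Vakilian. Tight bounds for volumetric spanners and applications. NeurIPS, 2023.
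- X. Chen, E. Price. Active regression via linear-sample sparsification. COLT, 2019.
- I. Diakonikolas, D. Kane, M. Ma. Robust regression of general ReLUs with queries. arXiv:2606.11130, 2026.
- J. Elton. Sign-embeddings of $\ell_1^n$. Trans. AMS, 1983.
- D. Foster, A. Rakhlin, D. Simchi-Levi, Y. Xu. Instance-dependent complexity of contextual bandits and reinforcement learning. COLT, 2021.
- A. Gajjar, C. Hegde, C. Musco. Active learning for single neuron models with Lipschitz non-linearities. AISTATS, 2023.
- A. Gajjar, S. Kumar, A. Makkar, C. Musco, Y. Zhou. Improved leverage score sampling for constrained active linear regression. arXiv:2611.23801, 2026.
- A. Gajjar, W. M. Tai, X. Xu, C. Hegde, Y. Li, C. Musco. Agnostic active learning of single index models with linear sample complexity. COLT, 2024.
- N. Golowich, A. Rakhlin, O. Shamir. Size-independent sample complexity of neural networks. COLT, 2018.
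- S. Hanneke, L. Yang. Minimax analysis of active learning. JMLR, 2015.
- E. Hazan, Z. Karnin. Volumetric spanners: an efficient exploration basis for learning. JMLR, 2016.
- C. W. In, Y. Li, W. M. Tai, X. Wu. Active regression for single-index models with unknown link functions. arXiv:2608.01287, 2026.
- I. Koutis. Simple parallel and distributed algorithms for spectral graph sparsification. SPAA, 2014.
- Y. Li, W. M. Tai. Near-optimal active regression of single-index models. ICLR, 2025.
- T. Liang, A. Rakhlin, K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. COLT, 2015.
- K. Marton. A simple proof of the blowing-up lemma. IEEE Trans. Inf. Theory, 1986.
- S. Mendelson, R. Vershynin. Entropy and the combinatorial dimension. Invent. Math., 2003.
- A. Montanari. Estimating random variables from random sparse observations. Eur. Trans. Telecommun., 2008.
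- C. Musco, C. Musco, D. Woodruff, T. Yasuda. Active linear regression for $\ell_p$ norms and beyond. FOCS, 2022.
- A. Neyman. The maximal variation of martingales of probabilities and repeated games with incomplete information. J. Theoret. Probab., 2013.
- P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA, 2012.
- A. Sekhari, K. Sridharan, W. Sun, R. Wu. Selective sampling and imitation learning via online regression. NeurIPS, 2023.
- T. Zhang. Covering number bounds of certain regularized linear function classes. JMLR, 2002.

## Appendix A: Tools from Probability and Geometry

We use two standard facts. First, $N$ affine functions on $\mathbb R^k$ have at most $(2N+1)^k$ sign patterns in $\{-,0,+\}^N$. Second, let $\zeta_1,\dots,\zeta_m$ be independent and centered with $\mathbb E\zeta_i^2\le1$. For every finite $F\subset[-1,1]^m$, symmetrization and the sub-Gaussian maximal inequality give
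$$\mathbb E\max_{v\in F}\langle\zeta,v\rangle^2\lesssim m\log(2|F|). \tag{11}$$

Given $z_1,\dots,z_m\in\mathbb R^k$, call a vector $u=(\langle z_i,w\rangle)_{i\le m}$ *$K$-light* if
$$\sum_{i:\,|u_i|\ge1/(2\sqrt k)}\min(1,u_i^2)\le K.$$

**Lemma 11** (Containers). *For every $K>0$ and integer $M\ge1$, there are a set $E$ of at most $2kM$ indices and a family $\mathcal U$ of sets of size at most $4K$ with the following properties. For every $K$-light $u$, the set $\{i\notin E:|u_i|\ge1\}$ is contained in a member of $\mathcal U$. Moreover, either $\mathcal U=\{\emptyset\}$ or $\log(2|\mathcal U|)\lesssim(K/M)\log(2m)$.*

*Proof.* Every finite collection in $\mathbb R^k$ has a *spanner*: at most $2k$ members such that each other member is a combination of them with coefficient norm at most $1$.

To see this, work in the span of the collection and choose $2k$ members maximizing $\det A$, where $A=\sum zz^\top$. Add any other member $z$. Deleting one of the $2k+1$ vectors multiplies the determinant by one minus its leverage score. So $z$ has the smallest score $\tau$, and $\tau\le k/(2k+1)<1/2$. Its least squared coefficient norm is $z^\top A^{-1}z=\tau/(1-\tau)<1$.

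Remove $M$ spanners one after another, and let $E$ be their union. If no indices remain, take $\mathcal U=\{\emptyset\}$. Otherwise, for each $K$-light $u$, one of the spanners $E'$ satisfies
$$\sum_{j\in E'}\min(1,u_j^2)\le K/M+1/2.$$
For $i\notin E$, write $u_i=\langle c_i,u_{E'}\rangle$. Here $\|c_i\|\le1$, and $c_i$ depends only on $i$ and $E'$. If $K/M<1/2$, then $\|u_{E'}\|<1$, and $\mathcal U=\{\emptyset\}$ works.

Now suppose $q=2K/M\ge1$. Split $u_{E'}=u'+u''$, where $u'$ has at most $q$ non-zero entries and $\|u''\|^2\le q$. Start from $v=0$. While some $i\notin E$ has $|\langle c_i,u''-v\rangle|>1/4$, add $\pm c_i/4$ to $v$ with the matching sign. Each step decreases $\|u''-v\|^2$ by at least $1/16$, so there are at most $16q$ steps. Define
$$U=\{i\notin E:|\langle c_i,u'+v\rangle|\ge3/4\}.$$
This set contains every $i\notin E$ with $|u_i|\ge1$. All its members have $|u_i|\ge1/2$, so $|U|\le4K$.

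It remains to count these sets. There are at most $m$ choices of $E'$. The vector $u'+v$ lies in the span of at most $17q$ vectors from a list of at most $m$, namely the $c_i$ and the coordinate vectors. On each such span, $U$ is determined by the signs of $2m$ affine functions. Hence $|\mathcal U|\le m(m+1)^{17q}(4m+1)^{17q}$. ∎

## Appendix B: Proof of the Formula for Monotone Links, Theorem 5

### B.1 Upper bound

Take a witness of size $m$ for $\mathrm{Mem}(\sqrt C,\delta/2)$. Put
$$\kappa=1+\kappa(4\sqrt d,2B),\qquad\ell=\log(8mB^2/\delta),\qquad\beta=c\,\ell^{-3/2},$$
with $c$ small in terms of $C$. We derive a contradiction from
$$m\ge\kappa d\ell/\beta^4. \tag{12}$$
This gives $m\lesssim_C\kappa d\ell^7$. Since $\kappa\le1+16B^2/\delta$, the upper bound then follows from (8).

**Clipping.** Let $f_B$ be $f$ clipped to $[-B,B]$. For $|Y|\le B$ we have $(f-Y)^2\ge(f_B-Y)^2+(f-f_B)^2$. So the labeling is also a witness for the link $f_B$ with penalty $\varepsilon t^2+(f(t)-f_B(t))^2$ at $t=\langle w,x\rangle$. Apply Lemma 10 to this class to obtain $S$ and $w_0$.

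Let $a_i$ be the projection of $\langle w_0,x_i\rangle$ onto the interval $\{|f|\le B\}$, which contains $0$. For $w$ with $S(w)\le S$, write $t_i=\langle w,x_i\rangle$ and
$$\Delta_i=\frac{f_B(t_i)-f(a_i)}{\sigma_i},\qquad D_i=\frac{(f(t_i)-f(a_i))^2+\varepsilon t_i^2+\varepsilon a_i^2+\delta}{\sigma_i^2}.$$
Then $\|\Delta\|^2\le4S$ and $\sum_iD_i\le3S(w)+3S(w_0)+2m\le7S$. Lemma 10 says that $Z=\sup_w|\langle\xi,\Delta\rangle|$ satisfies
$$\|Z\|_{L_2}\gtrsim_C\sqrt{mS/\ell}. \tag{13}$$

**Small entries.** Let $\theta_0^2=\beta^2S/(d\ell)$. Round $\Delta_i\mathbf 1[|\Delta_i|\le\theta_0]$ toward zero to a multiple of $\theta_0/m$. By monotonicity, the result is a step function of $t_i$ with $O(m)$ breakpoints. So there are $e^{O(d\ell)}$ rounded vectors.

The rounding error contributes at most $\theta_0$ to $\|Z\|_{L_2}$. By (11), the small entries contribute $O(\theta_0\sqrt{md\ell})=O(\beta\sqrt{mS})$ in total.

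**Large entries lie in containers.** The remaining entries fall into the sets
$$A(w)=\{i:\theta<|\Delta_i|\le2\theta\},\qquad\theta=2^j\theta_0,\quad j\ge0.$$
There are $O(\ell)$ relevant levels, and $|A(w)|\le4S/\theta^2$. Fix one level.

Let $b_i$ be a point closest to $a_i$ with $|f_B(b_i)-f(a_i)|\ge\theta\sigma_i$. If there is no such point, then $i$ never belongs to $A(w)$, and we set $u_i=0$. Otherwise $b_i\ne a_i$, $|f(b_i)|\le B$ and $\theta\sigma_i\le2B$, and we set $u_i=(t_i-a_i)/|b_i-a_i|$. Each $u_i$ is linear in $(w,1)\in\mathbb R^{d+1}$, and $|u_i|\ge1$ on $A(w)$.

Suppose $|u_i|\ge1/(2\sqrt{d+1})$. We claim that $\min(1,u_i^2)\le4\kappa D_i/\theta^2$.

- If $|f(t_i)|>2B$, then $D_i\ge B^2/\sigma_i^2\ge\theta^2/4$, which suffices.
- Otherwise, let $J$ be the interval between $a_i$ and $t_i$, and let $I$ be the convex hull of $J$ and $b_i$. Then $|I|/|J|\le1+1/|u_i|\le4\sqrt d$, and $|f|\le2B$ on $I$. By (3), $\theta^2\le\kappa(1+1/|u_i|)^2D_i$, which again suffices.

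Thus $u$ is $K$-light with $K=28\kappa S/\theta^2$. Apply Lemma 11 with $M=\lceil\beta^2m/d\rceil$. By (12), $|E|\lesssim\beta^2m$.

**Bounding one level.** Put $\lambda=\beta\theta\sqrt{m/S}$ and $\zeta_i=|\xi_i|\mathbf 1[|\xi_i|>\lambda]$, so that $\mathbb E\zeta_i\le1/\lambda$. For every $w$ with $S(w)\le S$,
$$\theta\sum_{i\in A(w)}|\xi_i|\le2\sqrt S\,\|\xi_E\|+\frac{4\lambda S}\theta+\frac{4K\theta}\lambda+\theta\max_{U\in\mathcal U}\Big|\sum_{i\in U}(\zeta_i-\mathbb E\zeta_i)\Big| .$$
The first two terms have $L_2$ norm $O(\beta\sqrt{mS})$. Since $\theta\ge\theta_0$, the third is at most a constant times $\sqrt{mS}\cdot\kappa d\ell/(\beta^3m)$. By (11), the $L_2$ norm of the fourth is at most a constant times
$$\theta\sqrt{mK\ell/M}\lesssim\sqrt{mS}\cdot\sqrt{\kappa d\ell/(\beta^2m)}.$$
By (12), the last two terms are also $O(\beta\sqrt{mS})$.

Summing over the levels gives $\|Z\|_{L_2}\lesssim\ell\beta\sqrt{mS}=c\sqrt{mS/\ell}$. For small $c$ this contradicts (13). ∎

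### B.2 Lower bound

By Theorem 3 with $\gamma=1$, it suffices to construct witnesses for $\mathrm{Mem}(2C,4\delta)$.

Take $t$ as in the hypothesis. Label each standard basis vector independently by $0$ or $f(t)$, with equal probability. The variances are $f(t)^2/4\ge4\delta$. The labels can be fitted exactly, with expected normalized penalty $2\varepsilon t^2/f(t)^2\le1/(8C)$ per point. This is a witness of size $d$.

Put $\alpha=1/(16C)$. The first witness suffices unless $\kappa(\sqrt{d'},B)\ge72/\alpha^2$. In that case, choose $J\subseteq I$ whose ratio $\kappa$ in (3) is at least half the supremum. Let
$$s=|I|/|J|\le\sqrt{d'},\qquad e=f(J)^2+\varepsilon\max_{t\in J}t^2+\delta,$$
so that $f(I)^2=\kappa s^2e$. Let $a$ be the midpoint of $J$. Choose an endpoint $b$ of $I$ with $H=|f(b)-f(a)|\ge f(I)/2$. Put $N=\lfloor\alpha^2H^2/e\rfloor$. Since $\kappa\ge36/\alpha^2$, we have $\alpha^2\kappa s^2/8\le N\le4B^2/\delta$.

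**One block.** Let $k=\lceil16s^2\log(4B^2/\delta)\rceil$. Hoeffding's inequality for random sign vectors gives unit vectors $g_1,\dots,g_N\in\mathbb R^k$ with $|\langle g_i,g_j\rangle|\le1/(2s)$ for $i\ne j$.

Use the points $(g_i,1)$. Label each independently by $f(b)$, which we call a *spike*, with probability $\alpha/N$, and by $f(a)$ otherwise. The common variance satisfies $\sigma^2\ge\alpha H^2/(2N)\ge e/(2\alpha)\ge4\delta$.

If there is no spike, use $w=(0,a)$. Otherwise choose one spike $j$ and use $w=((b-a)g_j,a)$. This fits spike $j$ exactly and maps all other points into $J$. The expected cost, before normalization, has three parts.

- The non-spike errors, together with the penalties at points mapped into $J$, total at most $Ne\le\alpha^2H^2$.
- Since $|b|\le3s\max_{t\in J}|t|$, the fitted spike has penalty at most $9s^2e\le36H^2/\kappa\le\alpha^2H^2$.
- The expected number of other spikes is at most $\alpha^2/2$. Each has squared error at most $f(I)^2\le4H^2$.

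The total is at most $4\alpha^2H^2\le8\alpha N\sigma^2=N\sigma^2/(2C)$. So the block is a witness.

**Many blocks.** Place $\lfloor d/(k+1)\rfloor\ge d'/s^2$ independent blocks on disjoint sets of coordinates. They can be fitted separately, so together they form a witness of size at least $\alpha^2\kappa d'/8$. ∎

## Appendix C: Examples

### C.1 The table

Fix $C$. Assume that $\delta\le\varepsilon$, that $\varepsilon$ is sufficiently small, and that $d\ge160\log(4B^2/\delta)$, so that $\sqrt{d'}\ge2$. Assume also that $B$ exceeds a constant depending on the link, and that $B\ge d^{q/2}$ for powers $q>1$. Constants may depend on $b$ and $q$. The hypothesis of the lower bound holds with $t=1$.

Write $\operatorname{sl}(I)=f(I)/|I|$ and $T=\max_{t\in J}|t|$. Since $|J|\le2T$, the ratio in (3) is at most
$$\frac{\operatorname{sl}(I)^2}{\operatorname{sl}(J)^2+\varepsilon/4}. \tag{14}$$
In particular, $\kappa\le4/\varepsilon$ for every monotone $1$-Lipschitz link.

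**Leaky ReLU.** By (14), $\kappa\lesssim1/(\alpha^2+\varepsilon)$. The pair $J=[-1,0]$, $I=[-1,1]$ attains this order. ReLU is the case $\alpha=0$.

**Odd links that are concave and differentiable on $(0,\infty)$.** Here $\operatorname{sl}(J)\ge f'(T)$ and $\operatorname{sl}(I)\le2f(T)/T$. Hence
$$\kappa\lesssim\sup_{T>0}\Phi(T),\qquad\Phi(T)=\frac{f(T)^2}{T^2\,(f'(T)^2+\varepsilon)}.$$
Conversely, if $T\ge1$ and $f(2T)\le B$, the pair $J=[T,2T]$, $I=[0,2T]$ gives $\kappa\gtrsim\Phi(T)$.

- For tanh, $T=\log(1/\varepsilon)$ gives $\Phi(T)\gtrsim1/(\varepsilon\log^2(1/\varepsilon))$.
- For $f'(t)=(1+t^2)^{-b/2}$ with $b>1$, $\Phi$ is bounded on $(0,1]$, and $\Phi(T)\asymp1/(T^{2-2b}+\varepsilon T^2)$ for $T\ge1$. The supremum has order $\varepsilon^{-(1-1/b)}$. Arctan is the case $b=2$.
- For arcsinh, $\sup\Phi\lesssim\log^2(1/\varepsilon)$.
- For powers $q\le1$, $\Phi\le1/q^2$.

**Powers $q>1$.** If $|I|\le s|J|$, then $I\subseteq[-3sT,3sT]$. So $\operatorname{sl}(I)\lesssim(sT)^{q-1}$, while $\operatorname{sl}(J)\gtrsim T^{q-1}$. Hence $\kappa(s,B)\lesssim s^{2q-2}$. The pair $J=[0,1]$, $I=[0,s]$ attains this order at $s=\sqrt{d'}$.

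### C.2 Adaptivity is necessary

Let $f=\operatorname{arcsinh}$, $d=2$, $\delta=\varepsilon$ and $B=\log(1/\varepsilon)$. Theorem 5 and the upper estimate on $\kappa$ give $Q(C,\delta)\le\mathrm{polylog}(1/\varepsilon)$.

Consider the unweighted pool $x_j=(j,1)$ for $j\le n$. A non-adaptive learner with at most $n/2$ queries misses some index $i$ with probability at least $1/2$.

Fix a large constant $A$. For $s\in\{0,1\}$, define $y^s_j=f(A(j-i))$ for $j\ne i$, and $y_i^s=f(s)$. The two vectors differ only at $i$. On one of them, the learner's expected error is therefore at least $f(1)^2/(8n)$.

Since $f'(t)\le1/|t|$, the weight vector $(A,s-Ai)$ shows that $n\cdot\mathsf{OPT}(y^s)\lesssim A^{-2}+\varepsilon A^2n^3$. Choose $A$ large in terms of $C$, and then $n=\lfloor c\,\varepsilon^{-1/3}\rfloor$ with $c$ small. For small $\varepsilon$, the labels lie in $[-B,B]$ and (1) fails. So non-adaptive learners need $\Omega(\varepsilon^{-1/3})$ labels. ∎
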